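# The Price of the Oracle in Neighborhood Averaging for Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighborhood averaging estimates of connecting probabilities are judged against an oracle that knows the $s$ most similar vertices of each vertex. Under smoothness and separation assumptions, Qin, Yu and Li (2021) give their iterative estimate and this oracle the same error bound, $(n^{-3}\log n)^{1/4}$. We study how close any estimator can come to the oracle when those assumptions are dropped. At the recommended size $s\approx(n\log n)^{1/2}$, we construct probability matrices on which the oracle has mean squared error $O(s^{-2})$, while every estimator has worst-case error of order at least $s^{-1}$. Singular value thresholding shows that this is the largest possible gap, up to a logarithmic factor. For exchangeable networks, we measure similarity between graphon slices and assume only that the similar rows average to the true row with mean squared error at most $3s^{-2}$. The minimax rate is then exactly $(n^{-3}\log n)^{1/4}$, attained by an exponential-time estimator. Allowing vertex-specific sizes of at least $s$ raises it to $(n\log n)^{-1/2}$.

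## 1 Introduction

A network is usually observed once, so each connecting probability is represented by a single binary observation. Estimation is possible only by pooling vertices that behave alike. This paper concerns the cost of not knowing which vertices to pool.

For block models, this cost is well understood. Gao et al. (2015) obtain the minimax rates for block models and smooth graphons. Klopp et al. (2017) show that least squares competes with the best partition into $k$ blocks for every probability matrix. Not knowing the partition adds only $(\log k)/n$ to the mean squared error. Klopp et al. (2019) give minimax rates for more general structured matrices, including mixed membership models. Chatterjee (2015) and Xu (2018) analyze universal singular value thresholding (USVT), which competes with the best low-rank approximation.

Neighborhood methods replace the partition by one set of similar vertices for each vertex. Zhang et al. (2017) select these sets from the adjacency matrix. Qin et al. (2021) update them iteratively and average over both endpoints of each pair. Their benchmark, in theory and in simulation, is the oracle that uses the true similar vertices. Their Theorem 3 states that the iteration reaches the oracle's error bound for piecewise Lipschitz graphons under a separation condition. Guo et al. (2026) extend the benchmark and the guarantee to multi-layer networks. Arias-Castro et al. (2012) study related oracles for nonlocal means in image denoising.

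These guarantees compare two upper bounds on a smoothness class. The natural improvement would be an inequality like that of Klopp et al. (2017), saying that an estimator does well whenever the oracle does. We determine how far such an inequality can go. To our knowledge, no lower bound for this question was available.

We show that the oracle can be matched on all matrices, up to a constant factor and an additive $O(s^{-2})$, when $s=O((n/\log n)^{1/3})$. This fails for larger sizes up to a constant fraction of $n$. For $s=\lceil(n\log n)^{1/2}\rceil$, Table 1 gives the minimax rates over networks on which both the oracle's error and its row bias, defined below, are at most $3s^{-2}$.

*Table 1: Minimax error when the oracle has error $O(1/(n\log n))$.*

| Network | Distance used by the oracle | Sizes | Minimax error |
|---|---|---|---|
| Arbitrary matrix | between rows | all equal to $s$ | $(n\log n)^{-1/2}$ |
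| Exchangeable | between graphon slices | all equal to $s$ | $(n^{-3}\log n)^{1/4}$ |
| Exchangeable | between graphon slices | vertex-specific, at least $s$ | $(n\log n)^{-1/2}$ |

The second row is the rate of Qin et al. (2021), including the power of the logarithm. Their rate thus remains attainable without smoothness on this class, and there it cannot be improved. Our lower bounds hold for all estimators, regardless of running time.

## 2 Framework

Let $P\in[0,1]^{n\times n}$ be symmetric. The adjacency matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ independently for $i<j$. In the *fixed model*, $P$ is arbitrary. In the *exchangeable model*, $P_{ij}=f(\xi_i,\xi_j)$, where $f$ is a symmetric measurable function and the $\xi_i$ are independent and uniform on $[0,1]$. The error of an estimator is
$$\mathrm{Err}(\widehat P)=n^{-2}\,\mathbb E\|\widehat P-P\|_F^2 .$$

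Given nonempty vertex sets $S_1,\dots,S_n$ determined by $P$ or by $\xi$, let $W_{ia}=\mathbb I(a\in S_i)/|S_i|$. The neighborhood average is $\widetilde P=WAW^\top$. We consider two oracles.

* The *empirical oracle*, that of Qin et al. (2021), takes for $S_i$ the $s$ vertices $a\ne i$ with the smallest $d_{ia}=\|P_{i\cdot}-P_{a\cdot}\|_2^2/n$.
* The *latent oracle* uses instead $\int(f(\xi_i,y)-f(\xi_a,y))^2dy$, breaking ties in favor of the smaller $\xi_a$.

Define the *row bias* and the *two-sided bias* by
$$B=n^{-2}\,\mathbb E\|WP-P\|_F^2,\qquad B_2=n^{-2}\,\mathbb E\|WPW^\top-P\|_F^2 .$$
Let $\nu\le1$ be a nonrandom upper bound on $n^{-1}\sum_i|S_i|^{-1}$, so that $\nu=1/s$ for a common size. Given $P$ and the sets, $\widetilde P_{ij}$ has variance at most $1/(2|S_i||S_j|)$. Its mean differs from $(WPW^\top)_{ij}$ only through the zero diagonal of $A$, by at most $(|S_i||S_j|)^{-1/2}$. Hence
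$$B_2\le2\,\mathrm{Err}(\widetilde P)+2\nu^2,\qquad \mathrm{Err}(\widetilde P)\le2B_2+\tfrac52\nu^2. \tag{1}$$

Throughout, $c$ and $C$ denote positive constants. They are absolute, except that in Theorems 3 and 4 they may depend on $\varepsilon$.

## 3 Methodology

### 3.1 Accurate Neighborhoods That Cannot Be Learned

We want many vertices whose rows contain a hidden mixture of $t$ directions. Such rows are hard to estimate, as in mixed membership models. The difficulty is to make each of them equal to the average of its own nearest rows. Mixtures are closer to one another than to the directions they mix, so a direct attempt fails.

We therefore place the mixtures in small, well separated clusters. All clusters draw neighbors from one shared collection of vertices, an instance of the hub phenomenon of Radovanović et al. (2010). The shared vertices pull each average toward the origin, and a private group on the far side of each cluster cancels that pull.

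Let $K$ be the power of two with $n/(16s)<K\le n/(8s)$, and let $H_1,\dots,H_K\in\{\pm1\}^K$ be the columns of a Hadamard matrix. The parameters of the construction satisfy
$$t\ge4,\quad q\ge8,\quad qt\le K/8,\quad \tfrac14\le\theta\le\tfrac12,\quad 0<\omega\le\theta/t,\quad 0<r\le\tfrac1{48},$$
with $t$ and $q$ integers. Define $\beta>0$ by $\frac79\beta^2=1-2\theta/t+\omega$.

Choose distinct standard basis vectors of $\mathbb R^K$, named $e_0$, $g_u$ for $u\le K/4$, and $e_{\ell j}$ for $\ell\le t$ and $j\le q$. Put $V_\ell=\{\pm e_{\ell1},\dots,\pm e_{\ell q}\}$. A *label* is a sequence $z\in V_1\times\dots\times V_t$, and we write $\bar z=t^{-1}\sum_\ell z_\ell$.

There are two kinds of vertices. A *reference* vertex has a type $y\in[K]$. An *active* vertex has one of the following positions $x\in\mathbb R^K$.

| Active vertex | Position |
|---|---|
| core in cluster $u$ with label $z$ | $\beta g_u+\theta\bar z$ |
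| anchor of cluster $u$ | $\frac73\beta g_u$ |
| tip $v\in\bigcup_\ell V_\ell$ | $v$ |
| body of tip $v$ | $v+\sqrt{2\omega}\,e_0$ |

Two active vertices are connected with probability $1/4$, and two reference vertices with probability $3/4$. Position $x$ and type $y$ are connected with probability $\frac12+r\langle x,H_y\rangle$. All positions have $\|x\|_1\le3$, so this probability lies in $[7/16,9/16]$.

We call $z_1,\dots,z_t$ the *selected tips* of a core with label $z$. The next lemma shows that a core takes its cluster and its selected tips first, and then fills its neighborhood from its anchor. The bodies serve to give the tips accurate neighborhoods of their own.

**Lemma 1.** *Let $D$ be the squared Euclidean distance from a core to its anchor. The cores of its cluster and its selected tips are at squared distance at most $D-\omega$. Apart from these and its anchor, every position is at squared distance at least $D+\omega$.*

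### 3.2 Estimators

The USVT estimate keeps the singular components of $A$ above $C_0\sqrt n$, for a large absolute constant $C_0$, and clips the entries to $[0,1]$.

The other two estimates minimize $\|A-X\|_F$ over a set of matrices, and take exponential time. For a linear map $T$, write $T=T_1+T_2$, where $T_1$ collects the singular components larger than $1/2$. Let $L(T)$ be the range of $(I-T_2)^{-1}T_1$.

* $\widehat P_{\mathrm{all}}$ minimizes over the union of the spaces $L(X\mapsto WXW^\top)$, where $W$ ranges over all families of sets of size $s$.
* $\widehat P_{\mathrm{thin}}$ has a parameter $t$. Consider all $n\times n$ matrices $W'$ whose rows are uniform distributions on $t$ vertices and which have at most $4nt/s$ nonzero columns. The estimate minimizes over matrices of rank at most $4n/s$ whose row and column spaces both lie in the column space of one such $W'$.

## 4 Theoretical Properties

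We begin with the fixed model. All proofs are in the appendix.

**Theorem 1.** *Let $128\le s\le n/4096$. There is a finite family of probability matrices, with entries in $[1/4,3/4]$, on which the empirical oracle satisfies $B\le s^{-2}$ and $\mathrm{Err}(\widetilde P)\le3s^{-2}$, however ties are broken. Every estimator satisfies, on some matrix of the family,*
$$\mathrm{Err}(\widehat P)\ge c\,\frac sn\log\Big(1+\frac n{s^2}\Big).$$

The bound has order $1/s$ for $s\ge\sqrt n$, and it is largest when $s$ has order $\sqrt n$. The recommended size is therefore close to the size at which this bound is worst. The next theorem shows that no example is much worse.

**Theorem 2.** *In either model, the following hold for every family of sets determined by $P$ or $\xi$.*

*(a) For sets of any sizes, USVT has error at most*
$$C\min\{B+\nu,\ \mathrm{Err}(\widetilde P)+\nu\log n\}.$$

*(b) For sets of common size $s$,*
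$$\mathrm{Err}(\widehat P_{\mathrm{all}})\le C\big\{\mathrm{Err}(\widetilde P)+s^{-2}+s\log n/n\big\}.$$

Consider the inequality $\mathrm{Err}(\widehat P)\le C\{\mathrm{Err}(\widetilde P)+s^{-2}\}$ for all $P$. In the range of Theorem 1, it is achievable if and only if $s=O((n/\log n)^{1/3})$. For larger $s$, the necessary remainder is $\min(s/n,1/s)$, up to a factor $\log n$. For $s\ge\sqrt n$, the upper and lower bounds agree up to a constant when the row bias is also controlled.

In the exchangeable model, the similar vertices form a random sample. Their average can be accurate only if their rows are not too dispersed. This reduces the gap, and the next two theorems say exactly how much. Fix $0<\varepsilon\le1/2$, let $n$ be sufficiently large in terms of $\varepsilon$, and assume
$$s\ge\sqrt n,\qquad 3s^{-2}\le R\le n^{1-\varepsilon}s^{-3}. \tag{2}$$

**Theorem 3.** *Under (2), there is a graphon $f$ for which the latent oracle has $B\le R$ and $\mathrm{Err}(\widetilde P)\le R$, while every estimator, even one that knows $f$, satisfies*
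$$\mathrm{Err}(\widehat P)\ge c\,(sR\log n/n)^{1/2}.$$
*If $s\le n^{2/3}$, the empirical oracle satisfies the same two bounds on this graphon.*

**Theorem 4.** *Under (2), let $t=\lceil(nsR/\log n)^{1/2}\rceil$. For every graphon whose latent oracle has $B\le R$,*
$$\mathrm{Err}(\widehat P_{\mathrm{thin}})\le C\,(sR\log n/n)^{1/2}.$$

For $s=\lceil(n\log n)^{1/2}\rceil$ and $R=3s^{-2}$, both bounds have order $(n^{-3}\log n)^{1/4}$.

Qin et al. (2021) close by proposing a separate size for each vertex. Two different sizes are already enough to restore the gap of the fixed model.

**Theorem 5.** *Let $\sqrt n\le s\le n/4096$, with $n$ sufficiently large. There are a graphon and sizes $|S_i|\in\{s,\lfloor n/32\rfloor\}$, determined by $\xi_i$, for which the latent oracle has $B\le s^{-2}$ and $\mathrm{Err}(\widetilde P)\le3s^{-2}$. Every estimator has $\mathrm{Err}(\widehat P)\ge c/s$ on this graphon.*

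Theorem 2(a) gives the matching upper bound, which completes Table 1.

Our examples do not contradict the theorems of Qin et al. (2021). The graphons depend on $n$ and are piecewise constant, but their pieces are shorter than Assumption 2 of that paper permits. Some such departure is necessary. Under Assumptions 1 and 2 there, $P$ has an approximation with $O(\sqrt n)$ blocks and mean squared error $O(1/n)$, so the inequality of Klopp et al. (2017) gives error $O(\log n/n)$.

## 5 Conclusions

The neighborhood oracle can be polynomially more accurate than every estimator, because its neighborhoods can encode information that the network does not reveal. We have measured this advantage for arbitrary matrices, for exchangeable networks, and for vertex-specific sizes. A guarantee that a method matches the oracle at the recommended size must rest on further assumptions, whatever the initialization or the number of iterations.

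Two questions remain. Theorem 4 uses the latent distance and a bound on the row bias. With the empirical distance, or with a bound on the oracle's error alone, our results at the recommended size place the exchangeable minimax exponent only between $1/2$ and $3/4$. We also do not know an efficient substitute for $\widehat P_{\mathrm{thin}}$. The low-degree lower bound of Luo and Gao (2024), for block models with about $n/s$ blocks, suggests that there is none.

## Appendix

### A Properties of the Construction

**Proof of Lemma 1.** Let $x=\beta g_u+\theta\bar z$. Since $\|\bar z\|_2^2=1/t$,
$$D=\tfrac{16}9\beta^2+\theta^2/t=\beta^2+1+\theta^2/t-2\theta/t+\omega .$$
The squared distance to tip $v$ is $\beta^2+1+\theta^2/t-2\theta\langle\bar z,v\rangle$. For a selected tip, $\langle\bar z,v\rangle=1/t$, and this equals $D-\omega$. For any other tip, $\langle\bar z,v\rangle\le0$, and it is at least $D+\omega$. Passing from a tip to its body adds $2\omega$.

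Cores of the same cluster are within squared distance $4\theta^2/t\le1/4<D-\omega$. Cores and anchors of other clusters are at squared distance at least $2\beta^2$, and
$$2\beta^2-D=\tfrac27(1-2\theta/t+\omega)-\theta^2/t\ge\tfrac3{14}-\tfrac1{16}>\tfrac18\ge\omega .\qquad\square$$

We next relate positions to rows. Suppose that every reference type has between $n/(4K)$ and $n/K$ vertices, hence at least $2s$. Then
$$\Gamma=n^{-1}\sum_{j\text{ reference}}H_{y_j}H_{y_j}^\top\quad\text{satisfies}\quad I/4\preceq\Gamma\preceq I .$$
For active vertices,
$$d_{ia}=r^2(x_i-x_a)^\top\Gamma(x_i-x_a). \tag{3}$$
In our graphons each reference type has mass $1/(2K)$, so the latent distance is (3) with $I/2$ in place of $\Gamma$.

Two rows of the same kind differ by at most $1/8$ in every entry. Two rows of different kinds differ by at least $3/16$ in every entry. In each application there are enough vertices of both kinds, so both oracles choose neighbors of the same kind. Let $\Delta_i$ be the mean position of $S_i$ minus $x_i$. For active $i$,
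$$n^{-1}\|(WP-P)_{i\cdot}\|_2^2=r^2\Delta_i^\top\Gamma\Delta_i\le r^2\|\Delta_i\|_2^2. \tag{4}$$

If more than $|S_i|$ vertices share the type or position of $i$, all its neighbors have the same row as $i$. This applies to every reference vertex. Consequently $WPW^\top$ equals $P$ on pairs of the same kind, and equals $WP$ on pairs (active, reference). By symmetry,
$$\|WPW^\top-P\|_F^2\le2\|WP-P\|_F^2. \tag{5}$$

**Lemma 2.** *Suppose that $\Gamma\succeq I/4$ and $20nr^2\le t^2\log(2q)$. Let core $i$ have a uniformly random label $z$. Suppose that the edges between $i$ and the reference vertices are among at most $n$ edges whose probabilities depend on $z$, each joining a reference vertex to a core with label $z$ or $-z$. Then every estimator, even given all information other than $z$, satisfies*
$$n^{-1}\,\mathbb E\|\widehat P_{i\cdot}-P_{i\cdot}\|_2^2\ge r^2/(256t).$$

*Proof.* Changing one coordinate $z_\ell$ changes each affected probability by at most $2r\theta/t\le r/t$. On $[7/16,9/16]$, the Kullback–Leibler divergence between Bernoulli laws is at most five times the squared difference of their means. Given the other coordinates, the $2q$ possible laws of $A$ therefore have pairwise divergence at most $5nr^2/t^2\le\frac14\log(2q)$. By Fano's inequality, any guess of $z_\ell$ is wrong with probability at least
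$$1-\frac14-\frac{\log2}{\log(2q)}\ge\frac12.$$

Let $\hat z$ be the label whose row is closest to $\widehat P_{i\cdot}$. Let $h$ count the coordinates where it differs from $z$, so that $\mathbb Eh\ge t/2$. By (3), the rows with labels $z$ and $\hat z$ are at normalized squared distance at least $r^2\theta^2h/(2t^2)$. By the triangle inequality, the loss of $\widehat P_{i\cdot}$ is at least a quarter of this. Since $\theta\ge1/4$, the claim follows. $\square$

### B Proof of Theorem 1

Here $K\ge256$. Set
$$t=\lfloor\min(s/32,K/64)\rfloor,\qquad q=\lfloor K/(8t)\rfloor,\qquad m=8\lfloor s/(16t)\rfloor,$$
$$\theta=tm/s,\qquad \omega=s^{-2},\qquad r^2=\frac{t^2\log(2q)}{20n}.$$
These values are admissible. In particular, $r^2\le t^2q/(20n)\le tK/(160n)\le1/40960$.

Assign $\lfloor n/(2K)\rfloor$ vertices to each reference type, $m$ to each tip, and $2s$ to each body and each anchor. Give each of the $K/4$ clusters $s-\frac74tm+1$ cores, a number between $s/8$ and $s$. This uses at most $n/2+\frac32Ks<n$ vertices. Add the remaining vertices to the first anchor.

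Within each cluster, pair the cores and give the two members of a pair opposite labels. At most one core is unpaired, and its label is arbitrary. The family consists of all such choices of labels.

The matrix $\Gamma$ is a multiple of the identity. By Lemma 1, the neighborhood of a core $i$ in cluster $u$ consists of the other cores of the cluster, the $tm$ vertices at its selected tips, and $\frac34tm$ anchor vertices. The sum of their positions is
$$\big(s-\tfrac74tm\big)\beta g_u+\theta\sum_{a\ne i}\bar z_a+tm\,\bar z_i+\tfrac74tm\,\beta g_u=s\,x_i+\theta\sum_{a\ne i}\bar z_a ,$$
where $a$ ranges over the cluster and $\bar z_a$ refers to the label of $a$. By the pairing, the last sum has norm at most $2$. Hence $\|\Delta_i\|_2\le1/s$.

A tip vertex has $2s$ body vertices at squared distance $2\omega$, so $\|\Delta_i\|_2^2\le2s^{-2}$. All other rows have zero bias. By (4), $B\le2r^2s^{-2}$. Then (5) and (1) give $\mathrm{Err}(\widetilde P)<3s^{-2}$.

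Now draw the labels of the pairs and of the unpaired cores independently and uniformly. There are at most $n/2$ reference vertices, so each label affects at most $n$ edges. Lemma 2 applies to each of the at least $n/512$ cores. The average error over the family is therefore at least $cr^2/t\ge c\,t\log(2q)/n$. Finally, $t\ge c\min(s,n/s)$ and $2q\ge\max(16,cn/s^2)$, which gives the stated bound. $\square$

*Remark.* Qin et al. (2021) define the similar vertices by $0<d_{ia}\le d_s$, with $d_s$ the $s$-th smallest distance. This agrees with our definition when the distances are positive and distinct. Adding $\delta(u_i+u_j)$ to $P_{ij}$ makes them so, with generic $u_i$ here and $u_i=\xi_i$ in Theorem 3. For small $\delta$, the resulting sets correspond to some way of breaking the original ties. Our arguments cover all such ways and have slack in their constants, so the conclusions persist.

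### C Proof of Theorem 2

**Lemma 3.** *If a linear map $T$ has squared Frobenius norm at most $k$, then $\dim L(T)\le4k$, and every $x$ is within distance $2\|x-Tx\|$ of $L(T)$.*

*Proof.* At most $4k$ singular values exceed $1/2$, and $\|(I-T_2)^{-1}\|_{\mathrm{op}}\le2$. Now use
$$x=(I-T_2)^{-1}T_1x+(I-T_2)^{-1}(x-Tx).\qquad\square$$

The next lemma is a standard bound for least squares.

**Lemma 4.** *Let $\mathcal M$ be a union of $N$ sets of matrices. Suppose that either all are linear spaces of dimension at most $d$, or each consists of the matrices of rank at most $\rho$ whose row and column spaces lie in a given space of dimension at most $m$, where $\rho m\le d$. For fixed $P$, the least squares estimate over $\mathcal M$ satisfies*
$$\mathbb E\|\widehat P-P\|_F^2\le C\Big\{\inf_{X\in\mathcal M}\|X-P\|_F^2+d+\log N+n\Big\}.$$

*Proof.* Let $P^\circ=\mathbb EA$ and $Z=A-P^\circ$, and note that $\|P-P^\circ\|_F^2\le n$. Let $\zeta$ be the supremum of $\langle Z,Y\rangle/\|Y\|_F$ over nonzero differences $Y$ of members of $\mathcal M$. For $X\in\mathcal M$,
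$$\|\widehat P-P^\circ\|_F^2\le\|X-P^\circ\|_F^2+2\zeta\|\widehat P-X\|_F,$$
and so $\|\widehat P-P^\circ\|_F\le\|X-P^\circ\|_F+2\zeta$.

Restrict the supremum to one of the $N^2$ pairs of sets. In the linear case its mean is at most $C\sqrt d$. In the low-rank case it is at most $\sqrt{2\rho}\,\|U^\top ZU\|_{\mathrm{op}}$, where $U$ is a fixed matrix with at most $2m$ orthonormal columns. Hoeffding's inequality on a $1/4$-net gives $\mathbb E\|U^\top ZU\|_{\mathrm{op}}\le C\sqrt m$, so the mean is again at most $C\sqrt d$.

Each restricted supremum is a convex, $\sqrt2$-Lipschitz function of the independent edges. It exceeds its mean by $u$ with probability at most $e^{-u^2/4}$ (Boucheron et al., 2013, Theorem 6.10). A union bound gives $\mathbb E\zeta^2\le C(d+\log N+1)$. $\square$

We prove the theorem for fixed $P$ and $W$. In the exchangeable model, condition on $\xi$ and then take expectations.

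*(a)* We use Lemma 1 of Xu (2018). If $\tau\ge2\|A-P\|_{\mathrm{op}}$, thresholding at $\tau$ has squared Frobenius error at most
$$C\{\tau^2\operatorname{rank}(X)+\|X-P\|_F^2\}$$
for every matrix $X$. By Hoeffding's inequality on a net, $\tau=C_0\sqrt n$ satisfies the condition with probability at least $1-e^{-n}$. The exceptional event contributes at most $e^{-n}\le\nu$ to the error.

We have $\|W\|_F^2\le n\nu$. Applying Lemma 3 to the columns of $P$ gives a matrix $X$ with
$$\operatorname{rank}(X)\le4n\nu,\qquad\|X-P\|_F\le2\|WP-P\|_F. \tag{6}$$
This proves the first bound.

For the second, split $W=W_1+W_2$ as in Section 3.2. Then
$$P=W_2PW_2^\top+Y+(P-WPW^\top),\qquad Y=W_1PW^\top+W_2PW_1^\top,$$
where $Y$ has rank at most $8n\nu$. Substitute this identity into itself until the first term is $W_2^JP(W_2^\top)^J$, with $J=\lceil\log_4n\rceil$. Since $\|W_2\|_{\mathrm{op}}\le1/2$, the matrix $P$ is within $1+\frac43\|P-WPW^\top\|_F$ of a matrix of rank at most $8Jn\nu$. The second bound follows from (1).

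*(b)* The map $X\mapsto WXW^\top$ has squared Frobenius norm $(n/s)^2$, and there are at most $n^{ns}$ families of sets. Lemmas 3 and 4 give
$$\mathrm{Err}(\widehat P_{\mathrm{all}})\le C(B_2+s^{-2}+s\log n/n).$$
Now apply (1). $\square$

### D Proof of Theorem 3

Set
$$\theta=\tfrac12,\qquad r^2=\frac{sR}{300},\qquad q=\lceil n^{\varepsilon/4}\rceil,\qquad t=\Big\lceil r\sqrt{20n/\log(2q)}\Big\rceil,\qquad\omega=\min\Big\{\frac1{2t},\frac n{4qs^2}\Big\}.$$
Condition (2) implies $n/s\ge3n^\varepsilon$ and $sR\le n^{-\varepsilon}$. Since $t$ has order $(nsR/\log n)^{1/2}$, for large $n$ we have
$$n^{\varepsilon/3}\le t\le n^{1-\varepsilon/2}/s. \tag{7}$$
The parameters are therefore admissible.

Let $\mu=s/(n-1)$. Partition $[0,1]$ so that each reference type has mass $1/(2K)$, each tip has mass $\mu/(2t)$, and each body and each anchor has mass $2\mu$. Give each of the $K/4$ clusters mass $\mu/8$, divided equally among all labels. The active mass used is less than $1/2$, and the remainder goes to the first anchor. This defines $f$.

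Let $\mathcal G$ be the event that the following hold.

1. Every reference type has between $n/(4K)$ and $n/K$ vertices.
2. Every body and every anchor has more than $s$ vertices.
3. For every core, at most $s$ other vertices lie in its cluster or at its selected tips.
4. Every entry of $\Gamma-I/2$ is at most $4(\log n/n)^{1/2}$ in absolute value.

The count in item 3 is conditionally binomial with mean $5s/8$. The Chernoff and Hoeffding inequalities give $\mathbb P(\mathcal G^c)\le n^{-2}$.

The latent distance respects the ordering in Lemma 1. If $s\le n^{2/3}$, then $\omega/(\log n/n)^{1/2}\to\infty$, by (7) and $q\le2n^{1/8}$. Since $\|x_i-x_a\|_1\le6$, item 4 and (3) show that the empirical distance then respects the same ordering on $\mathcal G$. The rest of the proof applies to either oracle.

Fix a core $i$ in cluster $u$ with label $z$, and let $p=\frac73\beta g_u$ be its anchor position. Let $I_a$ indicate that vertex $a$ is in its cluster or at one of its selected tips. On $\mathcal G$, the mean position of $S_i$ equals
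$$M_i=p+\frac1s\sum_{a\ne i}I_a(x_a-p).$$
Given $\xi_i$, the summands are independent. Labels in a cluster have mean zero, so
$$\mathbb E(M_i\mid\xi_i)=\tfrac18\beta g_u+\tfrac12\bar z+\tfrac38p=x_i .$$
Also $\|x_a-p\|_2^2\le8$ whenever $I_a=1$, because $\beta^2\le9/7$. Hence
$$\mathbb E\big(\|M_i-x_i\|_2^2\mid\xi_i\big)\le8/s.$$

On $\mathcal G$, the neighbors of a tip vertex are no farther from it than its body. Its normalized squared row bias is thus at most $2\omega r^2$. The tips have total mass $q\mu$, and $2\omega q\mu\le1/s$. All other rows have zero bias. By (4), (5) and (1),
$$B\le\frac{9r^2}s+n^{-2}\le R,\qquad \mathrm{Err}(\widetilde P)\le\frac{36r^2}s+2n^{-2}+\frac5{2s^2}\le R .$$

For the lower bound, a given vertex $i$ is a core with probability at least $1/512$. Condition on this, on its cluster, and on all $\xi_j$ with $j\ne i$. Its label is then uniform, and item 1 holds with probability tending to one over the $\xi_j$. Lemma 2 gives
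$$\mathrm{Err}(\widehat P)\ge cr^2/t\ge c\,(sR\log n/n)^{1/2}.\qquad\square$$

### E Proof of Theorem 4

*Step 1: small bias forces small dispersion.* Define
$$V=\frac1{n^2s}\sum_i\sum_{a\in S_i}\|P_{a\cdot}-(WP)_{i\cdot}\|_2^2 .$$
Fix $i$ and $j$. Condition on $S_i$, on $\xi_j$, and on all $\xi_b$ with $b\notin S_i$, including $\xi_i$. The event that a given set is $S_i$ requires each of its members to precede every other vertex outside $S_i\cup\{i\}$ in an order determined by $\xi_i$. This places the same separate constraint on each member.

The variables $P_{aj}$, $a\in S_i\setminus\{j\}$, are therefore conditionally independent and identically distributed, with some variance $v$. Moreover, $P_{ij}$ is conditionally constant. Writing $\mathbb E'$ for the conditional expectation,
$$\mathbb E'\big((WP)_{ij}-P_{ij}\big)^2\ge\frac{(s-1)v}{s^2}\ge\frac v{2s},\qquad \mathbb E'\,\frac1s\sum_{a\in S_i}\big(P_{aj}-(WP)_{ij}\big)^2\le v+\frac1s .$$
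The second inequality holds because the sample mean minimizes the sum of squares. Summing over $i$ and $j$ gives
$$\mathbb EV\le2sB+1/s\le3sR. \tag{8}$$

*Step 2: thinning the neighborhoods.* We use Maurey's sampling argument (Pisier, 1981), with randomness shared among the rows. The bounds (7) hold for the present $t$ as well, and in particular $2t\le s$.

Fix $\xi$ and give the vertices independent uniform marks. Let row $i$ of $W'$ be uniform on the $t$ members of $S_i$ with the smallest marks. These form a uniform sample without replacement from $S_i$, so
$$\mathbb E_{\mathrm{marks}}\|W'P-WP\|_F^2\le n^2V/t .$$
By Chernoff's inequality, with probability at least $1-(n+1)e^{-t/4}>1/2$, every $S_i$ contains at least $t$ marks below $2t/s$, and at most $4nt/s$ vertices have such marks. Together with Markov's inequality, this shows that some $W'$ has at most $4nt/s$ nonzero columns and satisfies
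$$\|W'P-WP\|_F^2\le2n^2V/t. \tag{9}$$

*Step 3: least squares.* Let $\Pi$ be the orthogonal projection onto the column space of this $W'$. Let $X$ be the matrix in (6), with $\nu=1/s$. Then $\Pi X\Pi$ belongs to the set defining $\widehat P_{\mathrm{thin}}$. Since $P$ is symmetric,
$$\|\Pi X\Pi-P\|_F\le\|X-P\|_F+2\|(I-\Pi)P\|_F\le2\|WP-P\|_F+2\|W'P-P\|_F .$$
By (8) and (9), the expected square of the right side is at most $Cn^2(R+sR/t)$.

Apply Lemma 4 conditionally on $\xi$, with $\log N\le nt\log n$ and $d=(4n/s)(4nt/s)\le16nt$. Since $t\le s$,
$$\mathrm{Err}(\widehat P_{\mathrm{thin}})\le C\Big(\frac{sR}t+\frac{t\log n}n\Big)\le C\,(sR\log n/n)^{1/2}.\qquad\square$$

### F Proof of Theorem 5

Set $\theta=1/2$, $q=8$, $t=K/64$, $\omega=1/(2t)$ and $r^2=t^2/(10n)$. These values are admissible and satisfy the condition of Lemma 2.

Let $s_1=\lfloor n/32\rfloor$ and $\mu_1=s_1/(n-1)$. Use one cluster of mass $\mu_1/8$, tips of mass $\mu_1/(2t)$ each, no bodies, and reference types of mass $1/(2K)$. The single anchor receives the remaining mass, which exceeds $1/5$. Cores use $s_1$ neighbors and all other vertices use $s$, so we may take $\nu=1/s$.

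Each tip has mass at least $4s/n$. With probability at least $1-n^{-2}$, item 1 of Appendix D holds, item 3 holds with $s_1$ in place of $s$, the anchor has more than $s_1$ vertices, and every tip has more than $s$. On this event only the cores have nonzero bias. The calculation in Appendix D, together with $t\le n/(512s)$, gives
$$B\le8r^2/s_1+n^{-2}\le s^{-2}/100,\qquad B_2\le s^{-2}/50 .$$
By (1), $\mathrm{Err}(\widetilde P)\le3s^{-2}$. The cores have mass at least $1/512$, so Lemma 2 gives
$$\mathrm{Err}(\widehat P)\ge cr^2/t\ge c/s.\qquad\square$$
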